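\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Approximate Path Consistency in\\ Binary Tree Convex Constraint Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang and Yap proved that a binary tree convex network is globally consistent if it is strongly path consistent. In this paper, we extend their theorem to binary tree convex networks in which path consistency fails on some triples of variables. If the network is arc consistent and every pair of variables lies in at most $b$ such triples, then every consistent instantiation has a completion in which each new variable violates $O(b)$ constraints. The case $b=0$ is their theorem for binary constraints. If only the total number $t$ of faulty triples is known, then, for every $w\ge1$, all but $O(t/w^2)$ variables can be instantiated so that each violates $O(w)$ constraints among them. Both bounds are optimal up to constant factors, and the constants depend neither on the number of variables nor on the finite domains. The pairwise intersection property, which suffices for the exact theorem, does not suffice for these results.
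\end{abstract}

\section{Introduction}

In a constraint network, each variable must be given a value from a finite domain, subject to constraints on groups of variables. Deciding whether this can be done is hard, whereas checking that every three variables fit together is easy. For several classes of networks, the easy check settles the hard problem. Results of this kind require the check to succeed everywhere, which leads to a question:
\begin{quote}
If local consistency fails in some places, how much of global consistency remains?
\end{quote}

One line of earlier work concerns exact consistency. \citet{vBD95} showed that strong path consistency implies global consistency for binary row convex constraints. \citet{ZY06} generalized this to \emph{tree convex} constraints, where the values allowed for a variable always form a subtree of a fixed tree. Their Tree Convexity theorem requires strong $(2r-1)$-consistency for constraints of arity at most $r$. \citet{ZF08} and \citet{KLLL17} then found binary subclasses, notably the tree-preserving constraints, that stay tree convex while path consistency is enforced. Tree-preserving constraints fall under the theory of majority-closed constraints \citep{JCC98}, for which a variant of directional path consistency suffices \citep{KLS18}. These results conclude that a solution exists. They do not estimate how many constraints must be violated when the consistency condition fails.

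A second line allows errors. \citet{AS03} showed that if a constant fraction of all pairs of variables must be violated, then a small random subnetwork is unlikely to be satisfiable. Together with the exact theorem, this gives an answer to our question, but the bounds depend on the domain size. Bounds free of the domain size are known when every pair of variables is constrained by a bijection. The question then becomes one about coboundary expansion of the complete complex \citep{DM22,CL23}.

In this paper, we answer the question for all \emph{binary} tree convex networks, with bounds free of the domain size. Call three variables a \emph{faulty triple} if the network on them is not strongly path consistent. Our main result (Theorem~\ref{th:main}) concerns arc consistent networks in which every pair of variables lies in at most $b$ faulty triples. It completes any consistent instantiation so that each new variable violates $O(b)$ constraints. Our second result (Theorem~\ref{th:total}) assumes only a bound on the total number of faulty triples. It implies that, if at most $\varepsilon n^3$ triples of the $n$ variables are faulty, then some instantiation violates $O(\varepsilon^{1/3}n^2)$ constraints.

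The following sketch shows why a new argument is needed. The exact theorem is proved by instantiating one variable at a time, using the fact that pairwise intersecting subtrees have a common vertex. Once two chosen values are incompatible, however, they may make contradictory demands on every later variable. We therefore choose all values at once, each at a median of the demands made by the others. This works if no edge of a tree is \emph{cut} by many variables, where a variable cuts an edge if none of its values supports both ends. The other half of each proof shrinks the domains until this condition holds.

The rest of the paper proceeds as follows. Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:sets} develops properties of tree convex extension sets. Section~\ref{sec:light} turns them into a consistency result for networks with few cuts at each edge. The two theorems are proved in Sections~\ref{sec:main} and~\ref{sec:total}, each with an example showing that it is optimal. Section~\ref{sec:revisited} shows that closure under a majority operation cannot replace tree convexity, and obtains the optimal exponent $1/2$ in place of $1/3$ for arc consistent tree-preserving networks. Section~\ref{sec:conclusion} lists what remains open.

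\section{Preliminaries}\label{sec:prelim}

A \emph{network} has a set $V$ of $n$ variables, a finite nonempty domain $D_i$ for each $i\in V$, and a constraint $R_{ij}\subseteq D_i\times D_j$ for each pair of distinct variables, with $R_{ji}$ the converse of $R_{ij}$. Thus all networks in this paper are binary. An unconstrained pair carries the \emph{universal} constraint $D_i\times D_j$. If $(u,v)\in R_{ij}$, the two values are \emph{compatible} and each is a \emph{support} of the other. The \emph{extension set} $R_{ij}(u)$ is the set of supports of $u\in D_i$ in $D_j$. We put $R_{ij}(S)=\bigcup_{u\in S}R_{ij}(u)$.

An instantiation of $Y\subseteq V$ is \emph{consistent} if its values are pairwise compatible. A network is \emph{globally consistent} if every consistent instantiation extends to a consistent instantiation of $V$. A pair of variables is \emph{arc consistent} if every value of either has a support in the other, and a network is arc consistent if all its pairs are.

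\begin{definition}
A set of three variables is \emph{sound} if its three pairs are arc consistent and, for every ordering $i,j,k$ of it,
\begin{equation}\label{eq:sound}
(u,v)\in R_{ij}\quad\Longrightarrow\quad R_{ik}(u)\cap R_{jk}(v)\neq\emptyset .
\end{equation}
Otherwise it is \emph{faulty}. The number of faulty triples containing $i$ and $j$ is denoted by $\varphi(i,j)$.
\end{definition}

A network is \emph{tree convex} if there is a tree $T_j$ on each $D_j$ such that every nonempty extension set $R_{ij}(u)$ is a subtree of $T_j$. We identify a subtree with its vertex set. \citet{ZY06} use a single tree on the union of the domains. Their networks are tree convex in our sense, since the forest induced on $D_j$ can be completed to a tree. For binary constraints, their theorem reads as follows.

\begin{theorem}[\citealp{ZY06}]\label{th:zy}
An arc consistent tree convex network with no faulty triple is globally consistent.
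\end{theorem}

The \emph{branches} at a vertex $g$ of a tree are the components left by deleting $g$. The \emph{sides} of an edge are the two components left by deleting the edge, so each side is a branch at the opposite end. A subtree that avoids $g$ lies in one branch at $g$, and a subtree that meets both sides of an edge contains both ends. We also use the classical \emph{Helly property}: finitely many pairwise intersecting subtrees have a common vertex \citep[Lemma~1]{ZY06}.

\section{Properties of Tree Convex Extension Sets}\label{sec:sets}

Throughout this section the network is tree convex.

\subsection{Cuts and Restrictions}

\begin{definition}
Let $\{j,q\}$ be an arc consistent pair. The variable $q$ \emph{cuts} an edge $e=\{u,u'\}$ of $T_j$ if $R_{jq}(u)\cap R_{jq}(u')=\emptyset$.
\end{definition}

Suppose $q$ cuts $e$, and let $H,H'$ be the sides of $e$. No value of $q$ has supports on both sides, so $R_{jq}(H)$ and $R_{jq}(H')$ partition $D_q$. An edge of $T_q$ that joins these two parts is called a \emph{copy} of $e$. Every copy of $e$ is cut by $j$.

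\begin{lemma}[Transfer]\label{lm:transfer}
Let $p$ and $q$ cut an edge $e$ of $T_j$ with sides $H,H'$, and let $\{j,p,q\}$ be sound. Then no value in $R_{jp}(H)$ is compatible with a value in $R_{jq}(H')$, and $p$ cuts every copy of $e$ in $T_q$.
\end{lemma}

\begin{proof}
By \eqref{eq:sound}, two such compatible values would have a common support in $D_j$, lying in both $H$ and $H'$. The same holds with the sides exchanged. Hence every value of $p$ is incompatible with one end of any copy of $e$.
\end{proof}

Given nonempty subtrees $A_i\subseteq D_i$, we may restrict the domains and constraints to them. The resulting network is again tree convex. A pair of variables is \emph{supported} by $(A_i)$ if it is arc consistent in this restriction.

\begin{lemma}[Restriction]\label{lm:restrict}
A sound triple whose three pairs are supported is sound in the restriction. If $\{j,q\}$ is supported and $q$ cuts an edge of $A_j$ in the restriction, then $q$ cuts it in the original network.
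\end{lemma}

\begin{proof}
For compatible $u\in A_i$ and $v\in A_j$, the subtrees $R_{ik}(u)$, $R_{jk}(v)$ and $A_k$ intersect pairwise. For an edge $\{u,u'\}$ of $A_j$ that is not originally cut by $q$, so do $R_{jq}(u)$, $R_{jq}(u')$ and $A_q$. Both claims follow from the Helly property.
\end{proof}

\subsection{Light Networks}

\begin{definition}
Let $h\ge1$. An arc consistent tree convex network is \emph{$h$-light} if $\varphi(i,j)\le h$ whenever $R_{ij}$ is not universal, and every edge of every tree is cut by at most $h$ variables.
\end{definition}

A tree convex constraint need not respect the order of vertices along a path, since any bijection is tree convex. In a light network, only a few variables can disturb this order at any one place.

\begin{definition}
Let $g,g'\in D_j$ be distinct. A variable $i\ne j$ is \emph{twisted} at $(j,g,g')$ if it has a value $u$ such that
\begin{itemize}
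\item $R_{ji}(g)$ and $R_{ji}(g')$ lie in different branches at $u$, and
\item $R_{ij}(u)$ and $g'$ lie in different branches at $g$.
\end{itemize}
\end{definition}

\begin{lemma}[Twisting]\label{lm:twist}
In an $h$-light network, at most $2h$ variables are twisted at $(j,g,g')$.
\end{lemma}

\begin{proof}
Let $Q$ be the path from $g$ to $g'$. For each twisted $i$, fix a value $u_i$ as in the definition. The set $R_{ij}(u_i)$ avoids $Q$, so for each $v\in Q$ the set $R_{ji}(v)$ lies in one branch at $u_i$. Let $v_i$ be the last vertex of $Q$ for which this is the branch containing $R_{ji}(g)$. Then $v_i\neq g'$.

Choose a twisted $i$ with $v_i$ as late as possible. Write $v=v_i$, and let $v'$ be the next vertex of $Q$. The variable $i$ cuts $\{v,v'\}$. We claim that every other twisted $k$ with $\{i,j,k\}$ sound also cuts this edge. Since $R_{ij}$ is not universal, the claim gives the bound $h+h$.

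Suppose that $z\in D_k$ supports both $v$ and $v'$. By \eqref{eq:sound}, $R_{ki}(z)$ meets $R_{ji}(v)$ and $R_{ji}(v')$, so it contains $u_i$. By \eqref{eq:sound} again, $R_{kj}(z)$ meets $R_{ij}(u_i)$. It also contains $v'$, and therefore it contains $g$. Thus $z\in R_{jk}(g)\cap R_{jk}(v')$. This is impossible, because $v'$ comes after $v_k$.
\end{proof}

\section{Light Networks and Consistency}\label{sec:light}

In this section, we turn the twisting lemma into a consistency result. We use the theorem of \citet{Nash51} that every game with finitely many players and strategies has an equilibrium in mixed strategies.

\begin{lemma}[Completion]\label{lm:completion}
In an $h$-light network, every consistent instantiation $(a_y)_{y\in Y}$ extends to an instantiation of $V$ in which each variable outside $Y$ violates at most $2304h$ constraints.
\end{lemma}

The proof goes through three propositions. Suppose each variable $i$ has a probability distribution $\mu(i,\cdot)$ on $D_i$. A pair $(i,u)$ with $\mu(i,u)>0$ is a \emph{choice}, and $\mu(i,u)$ is its \emph{weight}. It is a \emph{fixed} choice if $i\in Y$. For $S\subseteq D_j$, let $F_j(S)$ be the set of choices $(i,u)$ with $i\neq j$ and $R_{ij}(u)\subseteq S$. Let $f_j(S)$ be their total weight.

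\begin{proposition}\label{pr:balance}
There are distributions $\mu$ such that $\mu(y,a_y)=1$ for $y\in Y$, every variable has at most two choices, and the following holds. If $(j,v)$ is a choice with $j\notin Y$, and an edge at $v$ has sides $G\ni v$ and $G'$, then
\begin{equation}\label{eq:balance}
f_j(G')\le f_j(G).
\end{equation}
\end{proposition}

\begin{proof}
Fix $\delta>0$ and let the variables be players. Player $y\in Y$ has the single strategy $a_y$. Player $j\notin Y$ selects $x_j\in D_j$ and pays
\[
\sum_{i\ne j}\operatorname{dist}\bigl(x_j,R_{ij}(x_i)\bigr)+\delta\sum_{z\in D_j}\operatorname{dist}(x_j,z),
\]
with distances taken in $T_j$. Let $\mu$ be an equilibrium, and put $\psi(S)=f_j(S)+\delta|S|$. Moving from $v\in G$ across the edge into $G'$ changes the expected cost by $\psi(G)-\psi(G')$. So $\psi(G')\le\psi(G)$ whenever $(j,v)$ is a choice.

Suppose $j$ has two choices at distinct nonadjacent vertices $v_1,v_2$. For $r=1,2$, let $G_r\ni v_r$ and $G_r'$ be the sides of the edge at $v_r$ on the path between them. Then $G_1\subsetneq G_2'$ and $G_2\subsetneq G_1'$, which gives the contradiction
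\[
\psi(G_1')\le\psi(G_1)<\psi(G_2')\le\psi(G_2)<\psi(G_1').
\]
Hence $j$ has at most two choices. Now let $\delta\to0$ along a sequence for which $\mu$ converges. The limit has the required properties.
\end{proof}

Fix such a $\mu$. A \emph{split} consists of a variable $j$, a vertex $g\in D_j$, and a nonempty union $H$ of branches at $g$. Its \emph{weights} are
\[
\lambda=f_j(H),\qquad m=f_j(D_j\setminus H).
\]
The split is \emph{free} if $F_j(H)$ contains at most $h$ fixed choices.

\begin{proposition}\label{pr:split}
Consider a free split with weights $\lambda,m$.
\begin{enumerate}
\item[(a)] If $\lambda\le m$, then $\lambda\le26h$.
\item[(b)] If $\lambda\ge m>70h$, then some tree $T_i$ has an edge with sides $G,G'$ such that
\[
m\,(1-24h/\lambda)\le f_i(G')\le f_i(G)\le 3\lambda/4 .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
We may assume $\lambda,m>0$. Put $L=F_j(H)$ and $M=F_j(D_j\setminus H)$. A variable with a choice in $L\cup M$ has a non-universal constraint with $j$.

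For $\alpha=(i,u)\in L$ we have $u\notin R_{ji}(g)$. Let $G'_\alpha$ be the branch at $u$ containing $R_{ji}(g)$, let $u^+$ be the neighbor of $u$ in this branch, and put $G_\alpha=D_i\setminus G'_\alpha$. For $\gamma\in L$, write $\gamma\to\alpha$ if $\gamma\in F_i(G_\alpha)$. Let $P(\alpha)$ be the weight of $\{\gamma\in L:\gamma\to\alpha\}$, and let $X(\alpha)$ be the weight of $M\setminus F_i(G'_\alpha)$.

\smallskip
(\emph{Bounding $X$}) Fix $\beta=(k,v)\in M$ and a vertex $g'\in R_{kj}(v)$. Consider $\alpha=(i,u)\in L$ with $i\ne k$ and $\{i,j,k\}$ sound. The set $R_{ki}(v)$ avoids $u$, since $u$ and $v$ have no common support in $D_j$. The set $R_{ji}(g')$ avoids $u$, since $g'\notin H$. These two sets meet by \eqref{eq:sound}, so they lie in the same branch at $u$. If this branch is not $G'_\alpha$, then $g'\ne g$ and $i$ is twisted at $(j,g,g')$. By Lemma~\ref{lm:twist}, the choices $\alpha$ with $\beta\notin F_i(G'_\alpha)$ therefore belong to at most $1+h+2h\le4h$ variables. Summing over $\beta$ gives
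\begin{equation}\label{eq:X}
\sum_{\alpha\in L}\mu(\alpha)X(\alpha)\le4hm .
\end{equation}

(\emph{Bounding $P$}) Fix $\alpha=(i,u)\in L$ and a vertex $u'\in R_{ji}(g)$. Let $\gamma=(k,z)\in L$ satisfy both $\gamma\to\alpha$ and $\alpha\to\gamma$, and let $\{i,j,k\}$ be sound. Since $R_{ki}(z)\subseteq G_\alpha$, neither $R_{ik}(u')$ nor $R_{ik}(u^+)$ contains $z$. By \eqref{eq:sound}, $R_{ik}(u')$ meets $R_{jk}(g)$, so it lies in $G'_\gamma$.

If $R_{ik}(u^+)$ also lies in $G'_\gamma$, then $k$ cuts $\{u,u^+\}$, because $R_{ik}(u)\subseteq G_\gamma$. Otherwise $u'\ne u^+$, and $z$ shows that $k$ is twisted at $(i,u^+,u')$. Counting also the faulty triples, the choices related to $\alpha$ in both directions have weight at most $h+h+2h$. Every other unordered pair in $L$ is related in at most one direction. Hence
\begin{equation}\label{eq:P}
\sum_{\alpha\in L}\mu(\alpha)P(\alpha)\le\lambda^2/2+2h\lambda .
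\end{equation}

(\emph{Using the balance}) Let $\alpha=(i,u)\in L$ and $\gamma=(k,z)\in F_i(G_\alpha)$, with $k\ne j$ and $\{i,j,k\}$ sound. The sets $R_{ki}(z)$ and $R_{ji}(g)$ are disjoint, so $g\notin R_{kj}(z)$. Thus $R_{kj}(z)$ lies in one branch at $g$, and $\gamma\in L\cup M$. If $\gamma\in L$, it is counted in $P(\alpha)$. If $\gamma\in M$, it is counted in $X(\alpha)$. The remaining members of $F_i(G_\alpha)$ have weight at most $1+h$. So for every $\alpha\in L$ that is not fixed, \eqref{eq:balance} gives
\begin{equation}\label{eq:chain}
m-X(\alpha)\le f_i(G'_\alpha)\le f_i(G_\alpha)\le P(\alpha)+X(\alpha)+2h .
\end{equation}

For (a), sum $m\le P(\alpha)+2X(\alpha)+2h$ over these $\alpha$ with weights $\mu(\alpha)$. By \eqref{eq:X}, \eqref{eq:P} and $\lambda\le m$,
\[
(\lambda-h)m\le\lambda^2/2+4h\lambda+8hm\le\lambda m/2+12hm ,
\]
so $\lambda\le26h$.

For (b), draw $\alpha\in L$ with probability $\mu(\alpha)/\lambda$. The last expression in \eqref{eq:chain} has mean at most $\lambda/2+8h$. By Markov's inequality, it exceeds $3\lambda/4$ with probability at most $2/3+32h/(3\lambda)$. Likewise, $X(\alpha)>24hm/\lambda$ with probability at most $1/6$. Finally, $\alpha$ is fixed with probability at most $h/\lambda$. Since $\lambda>70h$, these probabilities sum to less than $1$. For an $\alpha$ avoiding all three events, take $G=G_\alpha$ and $G'=G'_\alpha$.
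\end{proof}

\begin{proposition}\label{pr:conflict}
Let $S,S'\subseteq D_j$ be disjoint, each being a nonempty union of branches at some vertex. Then $\min\{f_j(S),f_j(S')\}\le384h$.
\end{proposition}

\begin{proof}
First we note that $S$ or $S'$ defines a free split. Indeed, suppose $(y,a_y)\in F_j(S)$ is fixed. For any fixed $(y',a_{y'})\in F_j(S')$, the values $a_y,a_{y'}$ are compatible but have no common support in $D_j$. So $\{j,y,y'\}$ is faulty, and there are at most $h$ such $y'$.

If the proposition fails, there is therefore a free split with weights $\lambda_0,m_0>384h$. By Proposition~\ref{pr:split}(a), $\lambda_0>m_0$. Part (b) gives an edge whose sides have weights $\lambda_1\ge m_1$. If $m_1>192h$, then by (a) the side of weight $m_1$ does not define a free split. By the first paragraph the other side does, and we can apply (b) again.

Continue while $m_r>192h$. Since $\lambda_{r+1}\le3\lambda_r/4$, the process reaches an index $\ell$ with $m_\ell\le192h$. As $\lambda_{\ell-1}>192h$, we have
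\[
\sum_{r<\ell}\frac{24h}{\lambda_r}<\frac18\sum_{r\ge0}\Bigl(\frac34\Bigr)^r=\frac12 .
\]
Hence $m_\ell\ge m_0\prod_{r<\ell}(1-24h/\lambda_r)\ge m_0/2>192h$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:completion}]
Give each variable $i$ a value $x_i$ of weight at least $1/2$. Then $x_y=a_y$ for $y\in Y$. Fix $j\notin Y$. By \eqref{eq:balance} and Proposition~\ref{pr:conflict}, every branch $B$ at $x_j$ has $f_j(B)\le384h$. Place the branches one at a time into two groups, always into the group with the smaller total of $f_j$. The two totals end up differing by at most $384h$. The smaller one is at most $384h$, again by Proposition~\ref{pr:conflict}. Thus $\sum_Bf_j(B)\le1152h$.

If $x_i$ is incompatible with $x_j$, then $R_{ij}(x_i)$ lies in a branch at $x_j$, and $(i,x_i)$ contributes at least $1/2$ to this sum. So there are at most $2304h$ such $i$.
\end{proof}

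\section{Global Consistency with Few Faults on Each Pair}\label{sec:main}

A network without faults need not be light: under equality constraints, every edge is cut by all the other variables. We now show that an edge cut by many variables allows the domains to be shrunk at no cost.

\begin{lemma}[Shrinking]\label{lm:shrink}
Consider an arc consistent tree convex network with $\varphi(i,j)\le b$ for all pairs, and a consistent instantiation $(a_y)_{y\in Y}$. Suppose an edge $e$ of some $T_j$ is cut by at least $3b+3$ variables. Then there are nonempty subtrees $B_k\subseteq D_k$, $k\in V$, that support every pair and satisfy $B_j\ne D_j$ and $a_y\in B_y$ for all $y\in Y$.
\end{lemma}

\begin{proof}
Let $N$ consist of $j$ and the variables that cut $e$. Since $|N|\ge3b+4$, any two or three variables have a \emph{witness}: a further variable $p\in N$ that forms a sound triple with each pair of them. Let $\Gamma$ be the graph on the disjoint union of the domains $D_q$, $q\in N$, whose edges join compatible values. For convenience, put $R_{kk}(u)=\{u\}$.

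\smallskip
(\emph{$\Gamma$ is disconnected}) Let $H,H'$ be the sides of $e$. For each $q\in N$, color $R_{jq}(H)$ red and $R_{jq}(H')$ blue. An edge of $\Gamma$ that meets $D_j$ joins equal colors. For compatible values of $q,q'\in N\setminus\{j\}$, take a common support in a witness for $j,q,q'$. By Lemma~\ref{lm:transfer}, it has the same color as each of them. So every component of $\Gamma$ has one color, and no component contains all of $D_j$.

For a component $C$ of $\Gamma$, write $C_q=C\cap D_q$ and define
\[
B_k(C)=\bigcup_{q\in N}R_{qk}(C_q)\qquad(k\in V).
\]
These sets are nonempty by arc consistency.

\smallskip
(\emph{Every pair is supported}) We first show that all terms of this union are equal. Let $v\in R_{qk}(u)$ with $u\in C_q$, and let $q'\in N\setminus\{q\}$. If $k\in\{q,q'\}$, then $v\in C$, and $v\in R_{q'k}(C_{q'})$ follows by arc consistency. Otherwise take a witness $p$ for $q,q',k$. The values $u,v$ have a common support $z\in C_p$. Then $z,v$ have a common support in $C_{q'}$, as required. In particular, $B_j(C)=C_j$.

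Now let $k,l$ be any two variables, with witness $q$. A value $v\in B_k(C)$ has a support $u\in C_q$. A common support of $u$ and $v$ in $D_l$ lies in $B_l(C)$.

\smallskip
(\emph{Each $B_k(C)$ is a subtree}) The set $B_k(C)$ is the union of the subtrees $R_{qk}(u)$ over the vertices $u$ of $C$. Let $u\in C_q$ and $u'\in C_{q'}$ be adjacent in $\Gamma$. If $k\in\{q,q'\}$, their two subtrees meet. Otherwise let $z$ be a common support of $u,u'$ in a witness $p$ for $q,q',k$. Then $z\in C$, and $R_{pk}(z)$ meets both subtrees by \eqref{eq:sound}. Since $C$ is connected, so is $B_k(C)$.

\smallskip
(\emph{Choosing the component}) The sets $C_j$ partition $T_j$ into subtrees. Contracting them gives a tree whose vertices are the components of $\Gamma$. For $y\in Y$, we have $a_y\in B_y(C)$ exactly when $C_j$ meets $R_{yj}(a_y)$. So the components with $a_y\in B_y(C)$ form a nonempty subtree $S_y$ of the contracted tree. For distinct $y,y'\in Y$, the values $a_y,a_{y'}$ have a common support in a witness for $y,y'$, and the component of this support lies in $S_y\cap S_{y'}$. By the Helly property, some $C$ lies in every $S_y$. Take $B_k=B_k(C)$.
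\end{proof}

We can now state the main result.

\begin{theorem}[Stable Tree Convexity]\label{th:main}
Consider an arc consistent binary tree convex network in which every pair of variables lies in at most $b$ faulty triples. Every consistent instantiation of a set $Y\subseteq V$ extends to an instantiation of $V$ in which each variable outside $Y$ violates at most $11520\,b$ constraints.
\end{theorem}

\begin{proof}
For $b=0$ this is Theorem~\ref{th:zy}, so let $b\ge1$. Among the families of nonempty subtrees $(A_i)$ that support every pair and contain the given values, take one with $\sum_i|A_i|$ least. By Lemma~\ref{lm:restrict}, the restriction to it still has $\varphi\le b$. By Lemma~\ref{lm:shrink} and minimality, each of its edges is cut by at most $3b+2\le5b$ variables. So the restriction is $5b$-light, and Lemma~\ref{lm:completion} applies.
\end{proof}

The linear dependence on $b$ cannot be improved.

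\begin{example}\label{ex:groups}
Take $k$ disjoint groups of $g\ge3$ Boolean variables, and require the variables within each group to be pairwise different. The network is arc consistent and tree convex. Its faulty triples are exactly the triples inside a group, so $b=g-2$. In any instantiation, at least half of each group takes the same value. Each of these variables violates at least $g/2-1=b/2$ constraints.
\end{example}

\section{Consistency and the Total Number of Faults}\label{sec:total}

In this section, the faulty triples may be distributed arbitrarily, and arc consistency is not assumed.

\begin{theorem}[Few Faulty Triples]\label{th:total}
There is an absolute constant $K$ with the following property. For every binary tree convex network with $t$ faulty triples and every $w\ge1$, one can delete at most $Kt/w^2$ variables and instantiate the others so that each of them violates at most $Kw$ of the remaining constraints.
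\end{theorem}

We prove this with $K=3\cdot10^6$. If $n\le w+2$, any instantiation will do, so assume $n>w+2$. If $t=0$, Theorem~\ref{th:zy} then applies, so assume $t\ge1$. Let $t_s$ be the number of faulty triples containing the variable $s$. Unless we say otherwise, soundness, cuts, copies and $\varphi$ refer to the original network.

\subsection{Pivoting}

The witnesses of Lemma~\ref{lm:shrink} need no longer exist. We instead shrink the domains by fixing one variable at a time, and charge the damage to the faulty triples through that variable. This way of charging is familiar from the pivot algorithm of \citet{ACN08}. The main difficulty here lies in choosing the value of the pivot.

We maintain a set of \emph{active} variables, a nonempty subtree $A_i$ for each of them, and a set of \emph{dead} pairs. A pair of active variables that is not dead is \emph{live}. The invariant is that every live pair is supported.

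Initially all variables are active, $A_i=D_i$, and the dead pairs are those with $\varphi(i,j)>w$. There are at most $3t/w$ of them. The invariant holds because a pair that is not arc consistent has $\varphi(i,j)=n-2>w$.

To \emph{pivot} on an active variable $s$ and a value $u\in A_s$, we do the following.
\begin{enumerate}
\item Delete the active variables that form a dead pair with $s$.
\item Replace $A_s$ by $\{u\}$, and replace $A_q$ by $A_q\cap R_{sq}(u)$ for every other active $q$.
\item Declare dead every pair $\{q,q'\}$ for which $\{s,q,q'\}$ is faulty.
\end{enumerate}
The new subtrees are nonempty by the invariant. The invariant is preserved by Lemma~\ref{lm:restrict}, applied to the triples $\{s,q,q'\}$ before the pivot.

Let $d_s$ be the number of pairs containing $s$ that have been declared dead so far. The \emph{price} and the \emph{threshold} of $s$ are
\[
\pi_s=t_s+\frac1n+\frac{w\,d_s}{512},\qquad \theta_s=w+\frac{520\,\pi_s}{w}.
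\]
Prices never decrease, and their initial sum is at most $3t+1+6t/512\le5t$.

\begin{definition}
Let $E$ be a set of edges of the subtrees $A_j$ of active variables. For $e\in E$ in $A_j$, let $N_E(e)$ be the set of variables $q$ such that $\{j,q\}$ is live, $q$ cuts $e$, and $A_q$ contains an edge of $E$. The set $E$ is \emph{heavy} if $|N_E(e)|\ge\theta_j$ for all such $e$ and $j$.
\end{definition}

A union of heavy sets is heavy. From now on, $E$ denotes the largest heavy set. A set that is heavy after a pivot was heavy before it, so $E$ only shrinks. Let $\nu_q$ be the number of edges of $E$ in $A_q$, and define the potential
\[
\Psi=\sum_{q\text{ active}}\pi_q\Bigl(1-\frac1{1+\nu_q}\Bigr).
\]
Initially $\Psi\le5t$, however large the domains are.

\subsection{Choosing a Pivot}

\begin{lemma}[Progress]\label{lm:progress}
If $E\neq\emptyset$, there is a pivot $(s,u)$ with $|A_s|>1$ that decreases $\Psi$ by at least $w\pi_s/256$, where $\pi_s$ is the price before the pivot.
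\end{lemma}

\begin{proof}
Put a \emph{mark} on each end of each edge of $E$, so that $A_s$ carries $2\nu_s$ marks, counted with multiplicity. For a live pair $\{s,q\}$ and $u\in A_s$, let $\nu_q(u)$ be the number of edges of $E$ inside $A_q\cap R_{sq}(u)$. The \emph{gain} at $q$ of a mark on $u$ is
\[
\frac1{1+\nu_q(u)}-\frac1{1+\nu_q}\ \ge0 .
\]
Let $G_{sq}$ be the sum of these gains over the marks of $s$, and put
\[
Z_{sq}=Z_{qs}=\frac{\pi_q}{\pi_s}G_{sq}+\frac{\pi_s}{\pi_q}G_{qs}.
\]
Let $c_{sq}$ be the number of edges of $E$ in $A_s$ that $q$ cuts. We claim that, for a live pair with $\nu_s,\nu_q\ge1$,
\begin{equation}\label{eq:Z}
Z_{sq}\ge c_{sq}/16\qquad\text{if }\ \pi_q\ge\pi_s/2\ \text{ or }\ \varphi(s,q)\le4\pi_s/w .
\end{equation}
Write $c=c_{sq}$ and $\rho=\pi_q/\pi_s$, and assume $c\ge1$.

\smallskip
\emph{Case 1: $\rho\ge1/2$.} A \emph{block} is a component of the compatibility graph between $A_s$ and $A_q$. Let block $B$ contain $\sigma_B$ marks of $s$ and $\tau_B$ marks of $q$. Deleting the $c$ cut edges divides $A_s$ into $c+1$ pieces. Each piece carries a mark, and no block meets two pieces. So at least $c+1$ blocks have $\sigma_B\ge1$.

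For $u\in A_s\cap B$ we have $\nu_q(u)\le\tau_B/2$. Hence, if $\tau_B\le\nu_q$, each mark of $s$ in $B$ has gain at least
\[
\frac{\nu_q-\tau_B/2}{(1+\tau_B/2)(1+\nu_q)}\ge\frac1{4+2\tau_B}.
\]
The same holds with $s$ and $q$ exchanged. Call $B$ \emph{ordinary} if $1\le\sigma_B\le\nu_s$ and $\tau_B\le\nu_q$. An ordinary block contributes to $Z_{sq}$ at least
\[
\frac{\rho\,\sigma_B}{4+2\tau_B}+\frac{\tau_B}{\rho\,(4+2\sigma_B)} .
\]
This is at least $1/8$ if $\tau_B=0$. Otherwise it is at least $\frac16\bigl(\frac{\rho\sigma_B}{\tau_B}+\frac{\tau_B}{\rho\sigma_B}\bigr)\ge\frac13$.

At most one block has $\sigma_B>\nu_s$, and at most one has $\tau_B>\nu_q$. So if an ordinary block exists, there are at least $\max\{1,c-1\}\ge c/2$ of them, and $Z_{sq}\ge c/16$. If none exists, then $c=1$, and there are two distinct blocks, one with $\sigma_B>\nu_s$ and one with $\tau_B>\nu_q$. They contribute at least $\rho\nu_s/(6\nu_q)+\nu_q/(6\rho\nu_s)\ge1/3$.

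\smallskip
\emph{Case 2: $\rho<1/2$ and $\varphi(s,q)\le4\pi_s/w$.} The sets of supports of the $c+1$ pieces partition $A_q$ into $c+1$ nonempty parts. At least $c$ edges of $A_q$ join different parts. Each such edge $e'$ is a copy of some $e\in E$ in $A_s$. It is cut by $s$ and, by Lemma~\ref{lm:transfer}, by every $p\in N_E(e)\setminus\{q\}$ with $\{s,q,p\}$ sound. Since $d_q\le512\pi_q/w\le256\pi_s/w$, the number of these variables that form a live pair with $q$ is at least
\[
\theta_s-\varphi(s,q)-d_q\ge w+260\,\pi_s/w\ge\theta_q .
\]
All of them have edges in $E$. So $E\cup\{e'\}$ is heavy, and therefore $e'\in E$. Thus $c_{qs}\ge c$. Case~1, with $s$ and $q$ exchanged, now gives \eqref{eq:Z}.

\smallskip
We finish by averaging. Since $\sum_q\varphi(s,q)=2t_s<2\pi_s$, fewer than $w/2$ variables $q$ have $\varphi(s,q)>4\pi_s/w$. So each edge of $E$ in $A_s$ is cut by at least $w/2$ variables to which \eqref{eq:Z} applies, and $\sum_qZ_{sq}\ge w\nu_s/32$. Summing over ordered live pairs, we obtain
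\[
\sum_{(s,q)}\frac{\pi_q}{\pi_s}G_{sq}=\frac12\sum_{(s,q)}Z_{sq}\ge\frac w{128}\sum_s2\nu_s .
\]
Hence there is a mark, on a value $u$ of a variable $s$, whose gains weighted by the prices $\pi_q$ sum to at least $w\pi_s/128$. At the old prices, pivoting on $(s,u)$ lowers $\Psi$ by at least this amount. The pivot creates at most $t_s$ dead pairs, which raise the sum of the prices by at most $2t_sw/512\le w\pi_s/256$. The lemma follows.
\end{proof}

\subsection{Making the Network Light}

\begin{proof}[Proof of Theorem~\ref{th:total}]
Apply Lemma~\ref{lm:progress} until $E$ is empty. This terminates, since no variable is a pivot twice.

\smallskip
(\emph{Counting deletions}) The prices of the pivots, each taken just before its use, sum to at most $256\cdot5t/w=1280t/w$. A pivot $s$ deletes at most $d_s\le512\pi_s/w$ variables, so the pivots delete at most $655360\,t/w^2$ in all. The final sum of all prices is at most $5t+(w/256)(1280t/w)=10t$. Delete also the variables of price above $w^2$, of which there are at most $10t/w^2$. Every surviving variable $s$ has $d_s\le512w$ and $\theta_s\le521w$.

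\smallskip
(\emph{Lightness}) Form a new network on the survivors by restricting to the subtrees $A_i$ and making the constraints on dead pairs universal. It is arc consistent and tree convex. A non-universal constraint in it belongs to a live pair. By Lemma~\ref{lm:restrict}, such a pair lies in at most $w+2\cdot512w$ faulty triples of the new network.

Suppose an edge $e$ of $A_j$ is cut in the new network by a set $N$ of at least $1034w$ variables. Each $q\in N$ forms a live pair with $j$ and, by Lemma~\ref{lm:restrict}, cuts $e$ in the original network. The subtree $A_q$ contains supports of both ends of $e$, so it contains a copy $e_q$ of $e$. By Lemma~\ref{lm:transfer}, the number of members of $N\cup\{j\}$ that cut $e_q$ and form a live pair with $q$ is at least
\[
|N|-\varphi(j,q)-d_q\ge521w\ge\theta_q .
\]
Also $|N|\ge\theta_j$. So $\{e\}\cup\{e_q:q\in N\}$ is heavy, contrary to $E=\emptyset$. The new network is therefore $1034w$-light.

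\smallskip
(\emph{Completion}) Apply Lemma~\ref{lm:completion} with $Y=\emptyset$, and restore the constraints on dead pairs. Each survivor violates at most $2304\cdot1034w+512w<3\cdot10^6w$ constraints with other survivors.
\end{proof}

\begin{example}
The network of Example~\ref{ex:groups} has $t=k\binom g3$ faulty triples. If no remaining variable may violate more than $\Delta$ constraints, each group can keep at most $2(\Delta+1)$ variables. For $g=4(\Delta+1)$, at least $kg/2\ge3t/\bigl(16(\Delta+1)^2\bigr)$ variables must be deleted. So for every $w$, the trade-off in Theorem~\ref{th:total} is optimal up to constant factors.
\end{example}

\begin{corollary}\label{co:density}
A binary tree convex network with $n\ge3$ variables and at most $\varepsilon n^3$ faulty triples has an instantiation that violates at most $2K\varepsilon^{1/3}n^2$ constraints.
\end{corollary}

\begin{proof}
If $t=0$, use Theorem~\ref{th:zy}. Otherwise take $w=t^{1/3}$ in Theorem~\ref{th:total}, and give arbitrary values to the at most $Kt^{1/3}$ deleted variables.
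\end{proof}

\section{Majority and Convexity Revisited}\label{sec:revisited}

Theorem~\ref{th:zy} needs only the Helly property of the extension sets, and its conclusion also holds for constraints closed under a majority operation \citep{JCC98}. Neither property is enough for our results.

\begin{example}\label{ex:steiner}
Let the variables be the $n=3^k$ points of an affine space over the field with three elements. Every line has three points, and every two points lie on one line. A value of a variable consists of one bit for each line through it. The constraint on two variables requires their bits for their common line to differ.

The network is arc consistent. Its extension sets are subcubes, which have the Helly property, and its constraints are closed under bitwise majority. Three points that are not collinear form a sound triple, since their constraints concern different lines. Hence $\varphi(i,j)=1$ for every pair, and $t<n^2$. Yet every instantiation violates a constraint on each line, and so at least a third of all constraints. For large $n$, this contradicts the conclusions of Theorem~\ref{th:main} and Corollary~\ref{co:density}, and hence also that of Theorem~\ref{th:total}.
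\end{example}

When the majority operation comes from the trees, on the other hand, Corollary~\ref{co:density} can be sharpened. The \emph{median} of three vertices of a tree is the vertex common to the three paths between them. A constraint is \emph{median closed} if it contains the coordinatewise median of any three of its tuples. Arc consistent constraints that are tree-preserving in both directions, meaning that they map subtrees to subtrees, are tree convex and median closed \citep{KLLL17}.

\begin{theorem}[Median Closed Networks]\label{th:median}
An arc consistent binary tree convex network with median closed constraints and $t$ faulty triples has an instantiation that violates at most $3\sqrt{nt}$ constraints.
\end{theorem}

\begin{proof}
Let $x$ violate as few constraints as possible, and let $\Delta_j$ of them involve $j$. Root each $T_j$ at $x_j$. For each variable $s$, define an instantiation $x^s$ as follows: $x^s_s=x_s$, and $x^s_j$ is the vertex of $R_{sj}(x_s)$ nearest to the root for $j\ne s$.

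Suppose $\{s,i,j\}$ is sound and $x^s$ violates $R_{ij}$. We claim that every $z\in R_{ij}(x_i)$ is a proper descendant of $x^s_j$. By \eqref{eq:sound}, $R_{ij}$ contains tuples $(x^s_i,v)$ and $(u,x^s_j)$ with $v\in R_{sj}(x_s)$ and $u\in R_{si}(x_s)$. If $z$ were not a proper descendant of $x^s_j$, the median of these two tuples and $(x_i,z)$ would be $(x^s_i,x^s_j)$, a contradiction.

The claim has two consequences for a sound triple $\{s,i,j\}$. First, if $x$ satisfies $R_{ij}$, then so does $x^s$, since the root is not a proper descendant of any vertex. Second, $x^s$ satisfies $R_{ij}$ or $x^i$ satisfies $R_{sj}$, since $x^i_j$ and $x^s_j$ cannot be proper descendants of each other.

Now compare all the $x^s$ with $x$. Each $x^s$ satisfies every constraint on $s$, so by the first consequence there are at most $3t$ new violations in total. The constraints on $s$ account for $\sum_s\Delta_s$ repairs. By the second consequence, any two violated constraints that share a variable and span a sound triple give a further repair, and each repair is counted at most twice in this way. As $x$ is optimal,
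\[
\sum_j\Delta_j+\frac12\Bigl(\sum_j\binom{\Delta_j}2-3t\Bigr)\le3t .
\]
Thus $\sum_j\Delta_j^2\le18t$, and the Cauchy--Schwarz inequality gives $\frac12\sum_j\Delta_j\le3\sqrt{nt}$.
\end{proof}

The order $\sqrt{nt}$ is optimal. The network of Example~\ref{ex:groups} is median closed, has $\sqrt{nt}\le ng$, and forces at least $n(g-2)/4$ violations.

\section{Conclusion}\label{sec:conclusion}

For binary tree convex networks, we have shown that the passage from local to global consistency survives errors, at a cost that does not depend on the domains. The cost is linear in the largest number of faults on a pair when the network is arc consistent. Under a bound on the total number of faults, there is an optimal trade-off between deleted variables and violated constraints. Example~\ref{ex:steiner} shows that these results use more about trees than their Helly property.

Three questions remain open. Firstly, the exact theorem of \citet{ZY06} covers all arities, whereas our proofs cover only binary constraints. Secondly, the best exponent in Corollary~\ref{co:density} lies between $1/3$ and $1/2$, and we have determined it only in the setting of Theorem~\ref{th:median}. Thirdly, the completion lemma rests on a Nash equilibrium, so its proof does not give a polynomial time algorithm. We have made no attempt to optimize the constants.

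\end{document}
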